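# Optimal Consistency Bounds for Constrained Query Allocation in Extractive QA

Claude

*Autonomous unpublished manuscript*

## Abstract

Montreuil et al. (2024) route extractive QA queries among a main model and $J$ experts with two rejectors, one for each endpoint of the answer span. Their consistency theorem assumes that the endpoints can be routed independently. We extend it to every set $S$ of admissible pairs of agents and determine the best possible bound. The answer depends on one integer, the size $L$ of the largest triangular submatrix of $S$. Among normalized surrogates with one term per endpoint, surrogate excess risk $\varepsilon\le1$ guarantees deferral excess risk of order exactly $\varepsilon$ if $L=1$, and exactly $\min\{1,\sqrt{(L-1)\varepsilon}\}$ otherwise. An explicit convex loss with $J+1$ scores per endpoint attains this order. The lower bound allows arbitrary losses, output dimensions and randomized decoders. When one agent must answer both endpoints, we find the exact optimal square-root constant for every $J$. We also show that the original surrogate is inconsistent under every decoder as soon as $L\ge2$.

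## 1 INTRODUCTION

In extractive question answering (EQA), an answer is a pair of positions in a passage. Learning-to-Defer (L2D) selects the agent that supplies each position, weighing its accuracy against its fee. Montreuil et al. (2024) train a start rejector and an end rejector on a sum of two cross-entropy-type losses. Their main theorem bounds the excess deferral risk in terms of the excess surrogate risk when each rejector chooses freely.

Deployed systems often restrict this choice. Both endpoints may have to go to the same agent or provider, or the two fees may have to fit a budget. The inference algorithm of Montreuil et al. itself selects a single agent. Under such a constraint, ranking the agents at each endpoint is no longer enough, because a gain at the start must be weighed against a loss at the end.

One remedy is to estimate every agent's expected cost, which gives a bound of order $\sqrt{J\varepsilon}$. We show that $J$ can be replaced by a parameter of the constraint that may stay bounded as the pool grows. We also show that no endpoint-wise surrogate does better.

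## 2 RELATED WORK

**Learning-to-Defer.** Consistent surrogates for deferral go back to Mozannar and Sontag (2020) and, for fixed agents, to Mao et al. (2023). Later bounds for a single routing decision include Mao et al. (2025) and Montreuil et al. (2026a,b). The last two papers estimate the error of each action and obtain square-root bounds. Their constants grow as the square root of the number of actions when the loss is averaged over actions. Montreuil et al. (2026a) also prove that a *product* of routing and advice losses is inconsistent. Our negative result concerns a sum and has a different cause.

**Rates of Regret Transfer.** Linear bounds are available from polyhedral losses (Frongillo and Waggoner, 2021) and from smooth convex losses (Cao et al., 2025; Mohri and Zhong, 2026). These results cover unconstrained allocation, and we claim no novelty for the rate at $L=1$. Square-root lower bounds are known for locally smooth, strongly convex losses (Frongillo and Waggoner, 2021) and for probability estimation with proper losses (Bao and Takatsu, 2025). Ours requires no regularity. Like the latter, it uses Jensen gaps, which we sum along a martingale in the spirit of Pisier (1975).

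**Structured Prediction.** Osokin et al. (2017) and Nowak-Vila et al. (2019) analyze surrogates that estimate costs and then optimize over a structured set. They also stress that constants are comparable only at a fixed scale. That approach gives the $\sqrt{J\varepsilon}$ baseline.

**Ingredients.** Our loss is a Fenchel–Young loss (Blondel et al., 2020). Its generator is an integral over thresholds, as in Schervish (1989), and decoding from a dual mixture follows Cao et al. (2025). The integer $L$ appears in the study of zero patterns (Hershkowitz and Schneider, 1993) and of uniquely restricted matchings (Golumbic et al., 2001). The associated set families appear in Izhakian and Rhodes (2011). We also use the exponential rank function from Dilworth's lattice embedding theorem (Crawley and Dilworth, 1973) and pipage rounding (Ageev and Sviridenko, 2004).

**Contributions.**

(i) For every constraint, we give a convex surrogate whose $(\mathcal R,\mathcal G)$-consistency bound depends on $L$ in place of $J$ (Theorem 1).

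(ii) We prove a matching lower bound for every constraint and every accuracy (Theorem 2).

(iii) We find the exact optimal constant for single-agent allocation (Theorem 3).

(iv) We show that the original surrogate has to be replaced (Proposition 1), and we settle the case of deterministic experts (Proposition 2).

## 3 PRELIMINARIES

**Agents and costs.** Let $\mathcal A=\{0,\dots,J\}$ and $K=J+1\ge2$. Agent $0$ is the main model $g\in\mathcal G$. For an endpoint $i\in\{\mathrm s,\mathrm e\}$, the vector $Z^i\in\{0,1\}^K$ records which agents are correct. The costs and conditional risks are
$$c^i_j=\alpha_j(1-Z^i_j)+\beta_j,\qquad \eta^i_j(x)=\mathbb E[c^i_j\mid X=x],$$
with $\alpha_j,\beta_j\ge0$, $\alpha_0=1$ and $\beta_0=0$. Put
$$B=\max_j(\alpha_j+\beta_j),\qquad \omega=\min_j(\alpha_j+\beta_j)-\max_j\beta_j .$$
*Unit costs* means $\alpha_j=1$ and $\beta_j=0$ for all $j$, so that $B=\omega=1$.

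As in Mozannar and Sontag (2020), an expert's answer may be random given $X$. This covers humans, sampled language models and experts with side information. We call the experts *deterministic* if their answers are functions of $X$, as in the notation of Montreuil et al. (2024). All our upper bounds include this case.

**Consistency bounds.** For a loss and a hypothesis class, $\mathcal E$ denotes the risk, and $\mathcal E^*$ or $\mathcal E^B$ its infimum over the class. The minimizability gap $\mathcal U$ is that infimum minus the expected pointwise infimum of the conditional risk (Awasthi et al., 2022). Thus $\mathcal E-\mathcal E^*+\mathcal U$ is the expected conditional excess risk. For a surrogate $\Phi$ and a rejector $r\in\mathcal R$, write
$$\Delta_\Phi(r)=\mathcal E_\Phi(r)-\mathcal E^*_\Phi(\mathcal R)+\mathcal U_\Phi(\mathcal R),\qquad 
\Delta_{\mathcal G}(g)=\sum_i\big(\mathcal E_{c_0}(g^i)-\mathcal E^B_{c_0}(\mathcal G^i)+\mathcal U_{c_0}(\mathcal G^i)\big).$$
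The main theorem of Montreuil et al. (2024) has the form
$$\mathcal E_{\ell_{\rm def}}(g,r)-\mathcal E^B_{\ell_{\rm def}}(\mathcal G,\mathcal R)+\mathcal U_{\ell_{\rm def}}(\mathcal G,\mathcal R)\le\Gamma(\Delta_\Phi(r))+\Delta_{\mathcal G}(g).\tag{1}$$
It concerns unconstrained allocation and the surrogate
$$\Phi^\nu_{\rm def}=\sum_i\sum_j\tau^i_j\,\Phi^\nu_{01}(r^i,x,j),\qquad \tau^i_j=\sum_{k\ne j}c^i_k .$$
Here $\Phi^\nu_{01}\ge0$ is the comp-sum loss with parameter $\nu\ge0$. For $\nu=1$ it is the log-softmax loss.

## 4 OPTIMAL BOUNDS FOR CONSTRAINED ALLOCATION

### 4.1 Formulating the Constrained Problem

Fix a nonempty set $S\subseteq\mathcal A^2$ of admissible pairs. Choosing $(a,b)\in S$ incurs the true deferral loss $\ell_{\rm def}=c^{\rm s}_a+c^{\rm e}_b$.

**Definition 1 (Separable surrogate).** A separable surrogate has the form
$$\Phi=\phi^{\rm s}(r^{\rm s}(x),Z^{\rm s})+\phi^{\rm e}(r^{\rm e}(x),Z^{\rm e}),$$
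where $\phi^i:\mathcal W^i\times\{0,1\}^K\to[0,\infty)$ is measurable and the report spaces $\mathcal W^i$ are arbitrary. It comes with a *decoder*, a possibly randomized map $\mathcal W^{\rm s}\times\mathcal W^{\rm e}\to S$. It is *normalized* if some reports $w_0^i$ satisfy $\sum_i\max_z\phi^i(w^i_0,z)\le1$.

The loss $\Phi^\nu_{\rm def}$ is separable. Normalization says that some constant rejector has loss at most one, and rescaling always achieves it. Without such a convention, multiplying the loss by a large number would improve any bound.

We assume that $\mathcal R$ is *complete*: $\{r(x):r\in\mathcal R\}=\mathcal W^{\rm s}\times\mathcal W^{\rm e}$ for every $x$. Networks with free output biases are complete. The excess risk over the Bayes allocation is
$$\Delta_S(r)=\mathcal E_{\ell_{\rm def}}(g,r)-\mathbb E\min_{(a,b)\in S}\big[\eta^{\rm s}_a(X)+\eta^{\rm e}_b(X)\big],$$
where risks average over the decoder's randomness. The best achievable guarantee is
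$$\Gamma^*_S(\varepsilon)=\inf_{\Phi}\ \sup\{\Delta_S(r):\Delta_\Phi(r)\le\varepsilon\}.$$
The infimum runs over normalized separable surrogates and their decoders. The supremum runs over distributions, agents and measurable rejectors.

**Definition 2 (Ladder number).** A *ladder* is a sequence $(a_1,b_1),\dots,(a_k,b_k)$ in $S$ with $(a_l,b_{l'})\notin S$ whenever $l<l'$. The ladder number $L$ is the greatest length of a ladder.

The $a_l$ in a ladder are distinct, as are the $b_l$, so $L\le K$. We have $L=1$ exactly when $S$ is a product set. Transposing $S$ and reversing the order preserves ladders, so the two endpoints play symmetric roles.

### 4.2 Why a New Surrogate Is Needed

**Proposition 1 (Inconsistency).** Suppose $L\ge2$, with unit costs. There is a distribution with deterministic experts and conditionally independent endpoints with the following property. For every $\nu\ge0$, some rejectors $r_n$ satisfy $\Delta_{\Phi^\nu_{\rm def}}(r_n)\to0$, while $\Delta_S(r_n)\ge1/24$ for every decoder.

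The reason is that $\Phi^\nu_{\rm def}$ determines each vector $\eta^i(x)$ only up to a positive factor. For $S=\{(j,j):j\in\mathcal A\}$, Proposition 1 disproves the "learned allocation policy" corollary of Montreuil et al. (2024), according to which maximizing the summed scores is asymptotically optimal. It does not contradict their main theorem, where $L=1$.

### 4.3 The Ladder Surrogate

We describe the start endpoint. The end endpoint uses the same construction on the transpose of $S$.

A *menu* is a nonempty set of the form $N^{\rm s}(b)=\{a:(a,b)\in S\}$. Let $\mathcal T$ consist of the sets $\{a_1,\dots,a_k\}$ arising from ladders, including $\emptyset$. Put $\chi_N(A)=\mathbf 1\{A\cap N\ne\emptyset\}$ and
$$M=\min\{K,\,2^L-1\}.$$

**Lemma 1 (Structure of menus).**

(a) The family $\mathcal T$ is closed under taking subsets, and its members have size at most $L$. If $T\in\mathcal T$ is disjoint from a menu $N$ and $a\in N$, then $T\cup\{a\}\in\mathcal T$.

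(b) There is an explicit nondecreasing set function $\sigma$ with $\sigma(\emptyset)=0$ and $\sigma(\mathcal A)\le M$, such that $\sigma-\chi_N$ is submodular for every menu $N$.

For an ordering $\pi$ of $\mathcal A$, let $\xi_\pi\in\mathbb R^K$ list the increments of $\sigma$ as agents are added in that order. For $p\in[0,1]^K$, define
$$f_\theta(p)=\max_{T\in\mathcal T}\sum_{a\in T}(p_a-\theta),\qquad 
F(p)=\frac1{2L}\int_0^1f_\theta(p)\,d\theta+\frac1{4M}\max_\pi\langle\xi_\pi,p\rangle .$$
The first term will make the rejector learn the best value in every menu, and the second which agent attains it. Let $F^*(w)=\max_{p\in[0,1]^K}[\langle w,p\rangle-F(p)]$.

**Definition 3 (Ladder surrogate).** With utilities $v^i=\mathbf 1-c^i/B\in[0,1]^K$ and scores $w\in\mathbb R^K$, set
$$\phi^i(w,Z^i)=(F^i)^*(w)-\langle w,v^i\rangle+F^i(v^i).$$

This loss is nonnegative and convex in $w$. Since $0\le F\le1/2$ and $F(0)=0$, it is at most $1/2$ at $w=0$. The surrogate is therefore normalized.

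A *certificate* $u$ consists of an ordering $\pi$ and a step function $\theta\mapsto T_\theta\in\mathcal T$ on $[0,1]$ with at most $L+1$ pieces. It defines the affine function
$$A_u(p)=\frac1{2L}\int_0^1\sum_{a\in T_\theta}(p_a-\theta)\,d\theta+\frac1{4M}\langle\xi_\pi,p\rangle\ \le\ F(p).$$

**Lemma 2 (From scores to certificates).** One can assign measurably to each $w\in\mathbb R^K$ a point $q_w\in[0,1]^K$ and a finitely supported law $\mu_w$ on certificates such that:

(a) $A_u(q_w)=F(q_w)$ for every $u$ in the support of $\mu_w$;

(b) if $\mathbb E[v\mid X=x]=p$, the conditional excess loss of $w$ is at least $\mathbb E_{u\sim\mu_w}[F(p)-A_u(p)]$.

**Algorithm 1 (Decoding with bandwidth $h\ge0$).**

1. At each endpoint, obtain $q^i$ from Lemma 2 and draw a certificate $(\pi^i,T^i_\cdot)$.
2. Choose $(a_0,b_0)\in S$ maximizing $q^{\rm s}_{a_0}+q^{\rm e}_{b_0}$.
3. Choose $a$ in the menu $N=N^{\rm s}(b_0)$:
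   - If $h=0$, take the first element of $N$ in the order $\pi^{\rm s}$.
   - If $h>0$, draw $\theta$ uniformly from $[q^{\rm s}_{a_0}-h,\,q^{\rm s}_{a_0}]$ and take the least element of $T^{\rm s}_\theta\cap N$. If $\theta<0$ or this set is empty, take $a_0$.
4. Choose $b$ in the menu $N^{\rm e}(a)$, which contains $b_0$, by the same rule with $b_0,q^{\rm e},\pi^{\rm e},T^{\rm e}_\cdot$. Return $(a,b)\in S$.

### 4.4 Theoretical Guarantees

**Theorem 1 ($(\mathcal R,\mathcal G)$-consistency under any constraint).** Let $\Phi$ be the ladder surrogate, decoded by Algorithm 1. For every distribution, every complete $\mathcal R$ and every $(g,r)\in\mathcal G\times\mathcal R$, both (1) and $\Delta_S(r)\le\Gamma(\Delta_\Phi(r))$ hold with
$$\Gamma(\varepsilon)=B\cdot\begin{cases}8\sqrt{(L-1)\varepsilon}+4M\varepsilon,&h=0,\\[2pt] 2\sqrt{2L\varepsilon}+h+2L\varepsilon/h,&h>0.\end{cases}$$
A deterministic decoder satisfies the first bound with $KM$ in place of $M$.

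Since $M<2^L$, the bounds for Algorithm 1 do not grow with the number of experts at fixed $L$.

**Corollary 1 (Bayes-consistency).** With $h=0$, or with the deterministic decoder, $\Delta_\Phi(r_n)\to0$ implies $\Delta_S(r_n)\to0$ for every $S$.

The next result shows that the ladder number is the right parameter for each individual constraint.

**Theorem 2 (Optimality).** Let $|S|\ge2$, $\omega>0$ and $0<\varepsilon\le1$. Then
$$\frac\omega8\,\gamma_L(\varepsilon)\le\Gamma^*_S(\varepsilon)\le8B\,\gamma_L(\varepsilon),\qquad 
\gamma_L(\varepsilon)=\begin{cases}\varepsilon,&L=1,\\ \min\{1,\sqrt{(L-1)\varepsilon}\},&L\ge2.\end{cases}$$
The ladder surrogate attains the upper bound for all $\varepsilon$, with only the bandwidth depending on $\varepsilon$. The lower bound uses at most three inputs and conditionally independent endpoints.

The condition $\omega>0$ says that the agents' cost ranges overlap. For $L\ge2$, the untuned choice $h=0$ already has the optimal order when $\varepsilon\le(L-1)/M^2$.

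**Single-agent allocation.** The constraint $S=\{(j,j):j\in\mathcal A\}$ has $L=K$. Here we can determine the constant exactly.

**Theorem 3 (Exact constant).** Consider single-agent allocation with unit costs. The least $C$ for which some normalized separable surrogate satisfies $\Delta_S(r)\le\sqrt{C\,\Delta_\Phi(r)}$, for all distributions, agents and rejectors, is
$$C_K=\frac8K\Big\lfloor\frac{K^2}4\Big\rfloor=\begin{cases}2K,&K\text{ even},\\ 2K-2/K,&K\text{ odd}.\end{cases}$$
A centered square loss attains it.

The upper bound is the standard plug-in argument. The new part is that no other separable loss or decoder improves it.

**Deterministic experts.** Two deterministic agents either give the same position or are never correct together. This removes the dependence on $L$ but leaves the square root. Let $\Gamma^{\rm det}_S$ be defined as $\Gamma^*_S$, with the supremum restricted to deterministic experts.

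**Proposition 2.** Let $L\ge2$, $\alpha_j=1$ for all $j$, and $\bar\beta=\max_j\beta_j<1/2$. For $0<\varepsilon\le1$,
$$\frac{1-2\bar\beta}{16}\sqrt\varepsilon\le\Gamma^{\rm det}_S(\varepsilon)\le4\sqrt\varepsilon .$$

This upper bound uses $2^K$ scores per endpoint, whereas Theorem 1 uses $K$. All proofs are in the appendix.

## 5 EVALUATION OF THE BOUNDS

The comparison here is analytical, and we report no experiments. The table gives the optimal order from Theorem 2 for unit costs and $\varepsilon\le1/J$.

| Constraint | $L$ | Optimal order |
|---|---|---|
| None | $1$ | $\varepsilon$ |
| At least one endpoint stays with the main model | $2$ | $\sqrt\varepsilon$ |
| The endpoints go to different agents | $2$ | $\sqrt\varepsilon$ |
| Both agents belong to the same one of $k\ge2$ providers | $k$ | $\sqrt{k\varepsilon}$ |
| A single agent answers both endpoints | $J+1$ | $\sqrt{J\varepsilon}$ |

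Under a budget on $\beta_a+\beta_b$, $L$ is at most the number of distinct fees, since agents with equal fees have equal rows in $S$.

**Comparison with the original bound.** The theorem of Montreuil et al. (2024) covers the first row. For $\nu=1$ and unit costs, its bound behaves as $\sqrt{2\Lambda\varepsilon}$ for small $\varepsilon$. The total weight $\Lambda=\sum_{i,j}\mathbb E[\tau^i_j\mid X=x]$ can reach $2J(J+1)$, so this is of order $J\sqrt\varepsilon$.

Normalizing that loss does not improve its constant. If one uniformly chosen agent errs, each endpoint has expected loss at least $J\log(J+1)$, while its infimum at each realized error pattern is $J\log J$. The two differences sum to at least $2\log2>1$.

**Computation.** Computing $L$ is NP-hard in general (Golumbic et al., 2001), and we do not claim an efficient algorithm for every $S$. The proof of Theorem 1 uses $\mathcal T$ only through Lemma 1(a). If $S$ is the support of a matrix of rank $L$, as in every row of the table, its linearly independent sets of rows have those properties, and likewise for columns. With that choice, the greedy algorithm computes $f_\theta$.

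## 6 CONCLUSION

The ladder number determines the best consistency bound for endpoint-wise training under any allocation constraint, and a convex loss with $J+1$ scores per endpoint attains it. The lower bounds measure the price of separability: a joint loss on pairs can have a linear bound (Cao et al., 2025). We leave open whether one untuned decoder can have the optimal order at every $\varepsilon$ simultaneously, and what the right parameter is for more than two decisions.

## References

- Ageev, A. and Sviridenko, M. (2004). Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.*
- Awasthi, P., Mao, A., Mohri, M. and Zhong, Y. (2022). Multi-class H-consistency bounds. *NeurIPS*.
- Bao, H. and Takatsu, A. (2025). Proper losses regret at least 1/2-order. *JMLR*.
- Blondel, M., Martins, A. and Niculae, V. (2020). Learning with Fenchel–Young losses. *JMLR*.
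- Cao, Y., Bao, H., Feng, L. and An, B. (2025). Establishing linear surrogate regret bounds for convex smooth losses via convolutional Fenchel–Young losses. *NeurIPS*.
- Crawley, P. and Dilworth, R. (1973). *Algebraic Theory of Lattices*. Prentice-Hall.
- Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*.
- Frongillo, R. and Waggoner, B. (2021). Surrogate regret bounds for polyhedral losses. *NeurIPS*.
- Golumbic, M., Hirst, T. and Lewenstein, M. (2001). Uniquely restricted matchings. *Algorithmica*.
- Hershkowitz, D. and Schneider, H. (1993). Ranks of zero patterns and sign patterns. *Linear Multilinear Algebra*.
- Izhakian, Z. and Rhodes, J. (2011). C-independence and c-rank of posets and lattices. arXiv:1110.3553.
- Mao, A., Mohri, C., Mohri, M. and Zhong, Y. (2023). Two-stage learning to defer with multiple experts. *NeurIPS*.
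- Mao, A., Mohri, M. and Zhong, Y. (2025). Mastering multiple-expert routing: realizable H-consistency and strong guarantees for learning to defer. *ICML*.
- Mohri, M. and Zhong, Y. (2026). Linear-core surrogates: smooth loss functions with linear rates for classification and structured prediction. arXiv:2604.27742.
- Montreuil, Y., Yeo, S. H., Carlier, A., Ng, L. X. and Ooi, W. T. (2024). Optimal query allocation in extractive QA with LLMs: a learning-to-defer framework with theoretical guarantees. arXiv:2410.15761.
- Montreuil, Y., Montreuil, L., Carlier, A., Ng, L. X. and Ooi, W. T. (2026a). Consistent learning-to-defer with expert-conditional advice. arXiv:2603.14324.
- Montreuil, Y., Carlier, A., Ng, L. X. and Ooi, W. T. (2026b). Beyond augmented-action surrogates for multi-expert learning-to-defer. arXiv:2604.09414.
- Mozannar, H. and Sontag, D. (2020). Consistent estimators for learning to defer to an expert. *ICML*.
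- Nowak-Vila, A., Bach, F. and Rudi, A. (2019). A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.
- Osokin, A., Bach, F. and Lacoste-Julien, S. (2017). On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*.
- Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math.*
- Schervish, M. (1989). A general method for comparing probability assessors. *Ann. Statist.*

## A APPENDIX

### A.1 Proof of Proposition 1

Take a ladder $(a_1,b_1),(a_2,b_2)$ and two equally likely inputs, indexed by $\lambda\in\{2/3,1\}$.

At the start, agent $a_1$ answers position $0$ and all others answer position $1$. The true start is $0$, $1$ or $2$ with probabilities $1-\lambda/2$, $1-\lambda$ and $3\lambda/2-1$. Hence $\eta^{\rm s}_{a_1}=\lambda/2$, and $\eta^{\rm s}_a=\lambda$ for $a\ne a_1$.

At the end, agent $b_2$ answers position $3$ and all others answer position $4$. Independently of the start, the true end is $3$ with probability $5/12$ and is $5$ otherwise. Hence $\eta^{\rm e}_{b_2}=7/12$, and $\eta^{\rm e}_b=1$ for $b\neq b_2$.

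The conditional risk of each term of $\Phi^\nu_{\rm def}$ is linear in $\eta^i$. At the two inputs, the start terms are therefore proportional and the end terms are equal. So there are constant rejectors $r_n$ with $\Delta_{\Phi^\nu_{\rm def}}(r_n)\to0$.

Since $(a_1,b_2)\notin S$, every admissible pair with $a=a_1$ costs $1+\lambda/2$. The least cost among the other pairs is $\lambda+7/12$, attained at $(a_2,b_2)$. Choosing $a\ne a_1$ thus loses at least $1/12$ at $\lambda=1$, and choosing $a=a_1$ loses $1/12$ at $\lambda=2/3$. The decoder's output has the same law at both inputs, so $\Delta_S(r_n)\ge1/24$. The allocation is also suboptimal with probability at least $1/2$. ∎

### A.2 Proof of Lemma 1

(a) A subsequence of a ladder is a ladder. If the first coordinates of a ladder avoid $N^{\rm s}(b)$ and $a\in N^{\rm s}(b)$, appending $(a,b)$ gives a ladder.

(b) If $M=K$, let $\sigma=\sum_N\chi_N$, summed over the at most $K$ menus. Each $\chi_N$ is nondecreasing and submodular, so the claims hold.

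Otherwise, let $k(A)$ be the greatest length of a ladder whose menus $N^{\rm s}(b_l)$ all avoid $A$, and set
$$\sigma(A)=2^L-2^{k(A)}.$$
Then $\sigma$ is nondecreasing, $\sigma(\emptyset)=0$ and $\sigma(\mathcal A)=2^L-1$.

For distinct $a,a'\notin A$, write $\partial f=f(A+a)+f(A+a')-f(A)-f(A+a+a')$. A set function is submodular exactly when all these quantities are nonnegative. We have $\partial\chi_N=1$ if $N$ avoids $A$ and contains both $a$ and $a'$, and $\partial\chi_N=0$ otherwise.

Suppose that $a$ lies in no menu avoiding $A$. Adding $a$ to $A$ or to $A+a'$ then leaves $k$ unchanged, so $\partial\sigma=0=\partial\chi_N$. The same holds with $a'$ in place of $a$.

In the remaining case, $a$ lies in a menu $N^{\rm s}(b)$ avoiding $A$. The pair $(a,b)$ can be prepended to any ladder whose menus avoid $A+a$. Thus $k(A+a)\le k(A)-1$, and likewise for $a'$. It follows that
$$\partial\sigma=2^{k(A)}-2^{k(A+a)}-2^{k(A+a')}+2^{k(A+a+a')}\ge1\ge\partial\chi_N.\qquad∎$$

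### A.3 Proof of Lemma 2

Grouping the sets $T$ by size shows that $\theta\mapsto f_\theta(p)$ is a maximum of at most $L+1$ affine functions. Hence $F=\max_uA_u$. In particular, $F$ is convex and continuous on the cube. By Fenchel duality, the conditional excess loss of $w$ is
$$F^*(w)-\langle w,p\rangle+F(p).\tag{2}$$

Certificates, parametrized by their ordering, sets and breakpoints, form a compact metric space on which $u\mapsto A_u$ is continuous. The convex hull $\mathcal H$ of the $A_u$ is therefore compact. By Carathéodory's theorem, each of its elements is a mixture of $K+2$ certificates.

The minimax theorem gives a saddle point $(q,\bar A)$ of
$$F^*(w)=\max_{q\in[0,1]^K}\min_{A\in\mathcal H}\,[\langle w,q\rangle-A(q)].$$
It satisfies
$$\bar A(q)=F(q),\qquad \langle w,p\rangle-\bar A(p)\le F^*(w)\quad\text{for all }p\in[0,1]^K.\tag{3}$$
Let $q_w=q$, and let $\mu_w$ be a mixture representing $\bar A$. The first relation and $A_u\le F$ give (a). The second relation and (2) give (b).

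The conditions (3) are closed in $w$, $q$, the $K+2$ weights and the certificates. For each $w$ their solution set is a nonempty subset of one fixed compact space. The Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

### A.4 Proof of Theorem 1

Fix $x$. Let $p^i=\mathbb E[v^i\mid X=x]$, and let $\varepsilon_x$ be the conditional surrogate excess risk of $r(x)$. For a menu $N$, write $p_N=\max_{a\in N}p_a$. Steps 1–3 concern one endpoint, whose superscript we omit.

For a certificate, define the nonnegative quantities
$$d_\theta(p)=f_\theta(p)-\sum_{a\in T_\theta}(p_a-\theta),\qquad o_\pi(p)=\max_{\pi'}\langle\xi_{\pi'}-\xi_\pi,p\rangle .$$
Put $D=\mathbb E_\mu\int_0^1d_\theta(p)\,d\theta$ and $O=\mathbb E_\mu\, o_\pi(p)$. Lemma 2(b) gives
$$D^{\rm s}+D^{\rm e}\le2L\varepsilon_x,\qquad O^{\rm s}+O^{\rm e}\le4M\varepsilon_x.\tag{4}$$

**Step 1: exchange inequalities.** By Lemma 1(a), we may remove any element from $T_\theta$. We may also add the best element of any menu that $T_\theta$ avoids. Therefore, for every $p$ in the cube,
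$$a\in T_\theta\ \Rightarrow\ d_\theta(p)\ge\theta-p_a,\qquad\quad T_\theta\cap N=\emptyset\ \Rightarrow\ d_\theta(p)\ge p_N-\theta.\tag{5}$$
For a certificate in the support of $\mu$, Lemma 2(a) gives $d_\theta(q)=0$ for almost every $\theta\in[0,1]$. Applying (5) at $q$ shows that, for those $\theta$ and every menu $N$,
$$\theta<q_N\ \Rightarrow\ T_\theta\cap N\ne\emptyset,\qquad\quad \theta>q_N\ \Rightarrow\ T_\theta\cap N=\emptyset.\tag{6}$$

**Step 2: the value of each menu.** If $p_N>q_N$, then (5) and (6) give $d_\theta(p)\ge p_N-\theta$ almost everywhere on $(q_N,p_N)$. If $p_N<q_N$, then for almost every $\theta\in(p_N,q_N)$ there is $a\in T_\theta\cap N$, and so $d_\theta(p)\ge\theta-p_a\ge\theta-p_N$. Integrating in either case yields
$$|p_N-q_N|\le\sqrt{2D}\quad\text{for every menu }N.\tag{7}$$

**Step 3: the choice within a menu.** We use Edmonds' (1970) greedy theorem. For a submodular function vanishing at $\emptyset$, the inner product of $p$ with the increment vector of an ordering is maximized by any ordering $\pi^*$ that sorts $p$ decreasingly.

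Apply this to $\sigma-\chi_N$. The increment vector of $\chi_N$ under $\pi$ is the indicator of $\pi(N)$, the first element of $N$ in that order. Hence
$$p_N-p_{\pi(N)}\le\langle\xi_{\pi^*}-\xi_\pi,p\rangle\le o_\pi(p)\quad\text{for every menu }N.\tag{8}$$

**Step 4: the optimal value.** Let $V(p^{\rm s},p^{\rm e})=\max_{(a,b)\in S}(p^{\rm s}_a+p^{\rm e}_b)$. The conditional excess risk over the Bayes allocation is $B\,R_x$, where
$$R_x=V(p^{\rm s},p^{\rm e})-\mathbb E[p^{\rm s}_a+p^{\rm e}_b].$$
Maximizing over nonempty menus, we can write
$$V=\max_b\big(p^{\rm s}_{N^{\rm s}(b)}+p^{\rm e}_b\big)=\max_a\big(p^{\rm s}_a+p^{\rm e}_{N^{\rm e}(a)}\big).$$
Replace $p$ by $q$ one endpoint at a time. By (7) and (4),
$$V(p^{\rm s},p^{\rm e})\le q^{\rm s}_{a_0}+q^{\rm e}_{b_0}+\delta,\qquad \delta:=\sqrt{2D^{\rm s}}+\sqrt{2D^{\rm e}}\le2\sqrt{2L\varepsilon_x}.\tag{9}$$

**Step 5: decoding with $h=0$.** The two menus used by Algorithm 1 contain $a_0$ and $b_0$ respectively. Since (7) and (8) hold for all menus simultaneously,
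$$\mathbb E[p^{\rm s}_a+p^{\rm e}_b]\ge q^{\rm s}_{a_0}+q^{\rm e}_{b_0}-\delta-O^{\rm s}-O^{\rm e}.$$
With (9) and (4), this gives $R_x\le4\sqrt{2L\varepsilon_x}+4M\varepsilon_x$. For $L\ge2$, we have $4\sqrt{2L}\le8\sqrt{L-1}$. For $L=1$, $S$ is the product of the two unique menus, and (8) alone gives $R_x\le O^{\rm s}+O^{\rm e}\le4M\varepsilon_x$.

For a deterministic decoder, choose in each menu the most probable value of $\pi(N)$ under $\mu$. It has probability at least $1/K$, so (8) gives $p_N-p_a\le KO$. The rest of the argument is unchanged.

**Step 6: decoding with $h>0$.** If the sampled $\theta$ is negative, then $p^{\rm s}_a\ge0>\theta$. Otherwise, almost surely $\theta<q^{\rm s}_{a_0}\le q^{\rm s}_N$ and (6) applies. Then $a\in T^{\rm s}_\theta$, and (5) gives $p^{\rm s}_a\ge\theta-d_\theta(p^{\rm s})$. Since $\theta$ has density $1/h$,
$$\mathbb E\,p^{\rm s}_a\ge q^{\rm s}_{a_0}-h/2-D^{\rm s}/h.$$
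The same bound holds at the end, whichever menu $N^{\rm e}(a)$ is used. With (9) and (4), we obtain $R_x\le2\sqrt{2L\varepsilon_x}+h+2L\varepsilon_x/h$.

**Step 7: integration.** Completeness of $\mathcal R$ gives $\mathbb E\,\varepsilon_X=\Delta_\Phi(r)$. Each $\Gamma$ is concave, so Jensen's inequality gives $\Delta_S(r)\le\Gamma(\Delta_\Phi(r))$.

Replacing $g$ by another member of $\mathcal G$ lowers the conditional cost of any pair by at most $\sum_i(\eta^i_0(x)-\inf_{\mathcal G^i}\eta^i_0(x))$. This quantity has expectation $\Delta_{\mathcal G}(g)$. The left side of (1) is therefore at most $\Delta_S(r)+\Delta_{\mathcal G}(g)$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** For $L=1$, Theorem 1 with $h=0$ gives $4B\varepsilon$. For $L\ge2$, take $h=\sqrt{2L\varepsilon}$, which gives $4B\sqrt{2L\varepsilon}\le8B\sqrt{(L-1)\varepsilon}$. The bound $\Delta_S\le2B$ always holds.

**Realizing conditional laws.** Any two laws for $Z^{\rm s}$ and $Z^{\rm e}$ can be realized independently at an input. Reserve two positions for each endpoint, with the start positions first, and let $g$ output one of the two. Draw $Z^i$, place the label according to $Z^i_0$, and place expert $j$'s answer according to $Z^i_j$.

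Let $\bar c=\min_j(\alpha_j+\beta_j)$. For $t\in[0,1]^K$, let $P_t$ be the product law on $\{0,1\}^K$ under which $\eta_j=\bar c-\omega t_j$. It exists because $[\bar c-\omega,\bar c]\subseteq[\beta_j,\alpha_j+\beta_j]$, and it is affine in each coordinate of $t$. If the endpoints have laws $P_t$ and $P_{t'}$, the pair $(a,b)$ costs $2\bar c-\omega(t_a+t'_b)$. We call $t_a+t'_b$ its *value*.

Fix a normalized surrogate and a decoder, and put $H(t)=\inf_w\mathbb E_{P_t}\phi^{\rm s}(w,Z)$.

**The case $L\ge2$.** After exchanging the endpoints if necessary, normalization gives $0\le H\le1/2$. Take a ladder $(a_l,b_l)_{l\le L}$ and set
$$n=\big\lceil((L-1)\varepsilon)^{-1/2}\big\rceil,\qquad\delta=\frac1{2n}.$$

*Finding a small Jensen gap.* Start with $t_{a_l}=1/2$ for all $l\le L$ and all other coordinates zero. For $l=1,\dots,L-1$ in turn, move $t_{a_l}$ by a symmetric random walk with step $\delta$ until it reaches $0$ or $1$. To a step from state $t$ in stage $l$, assign
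$$I(t,l)=H(t)-\tfrac12\big[H(t+\delta\mathbf e_{a_l})+H(t-\delta\mathbf e_{a_l})\big].$$
This is nonnegative, because $H$ is concave in each coordinate. It is also the expected decrease of $H$ at that step. By telescoping and monotone convergence, the expected sum of $I$ over all steps is at most $1/2$.

Call a step *useful* if it starts from $t_{a_l}\ge1/2$. Simple random walk on $\{0,\dots,2n\}$, started at $n$ and stopped at the boundary, visits each $k\in\{n,\dots,2n-1\}$ an expected $2n-k$ times. The expected number of useful steps is therefore $(L-1)n(n+1)/2$. There are finitely many states, so some useful step has
$$I(t,l)\le\frac1{(L-1)n(n+1)}<\varepsilon .$$

*The hard distribution.* Take two equally likely inputs $x_\pm$ with start laws $P_{t\pm\delta\mathbf e_{a_l}}$. Give both the end law $P_{t'}$, where
$$t'_{b_l}=1-t_{a_l}\le\tfrac12,\qquad t'_{b_L}=\tfrac12,\qquad t'_b=0\ \text{ otherwise}.$$
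Let $r$ be constant, with reports nearly optimal for $P_t$ and $P_{t'}$. The two start laws average to $P_t$. Thus $\Delta_\Phi(r)$ can be made arbitrarily close to $I(t,l)$, and in particular at most $\varepsilon$.

At $x_-$, the pair $(a_l,b_l)$ has value $1-\delta$, while $(a_L,b_L)$ has value $1$. At $x_+$, the pair $(a_l,b_l)$ has value $1+\delta$, and every other admissible pair $(a,b)$ has value at most $1$:

- If $b\notin\{b_l,b_L\}$, then $t'_b=0$.
- If $b=b_L$, the ladder property excludes $a_1,\dots,a_{L-1}$, so $t_a\le1/2$.
- If $b=b_l$ and $a\ne a_l$, it excludes $a_1,\dots,a_{l-1}$. Coordinate $a$ has therefore not moved, and $t_a\le1/2$.

The decoder selects $(a_l,b_l)$ with the same probability at both inputs. Hence
$$\Delta_S(r)\ge\frac{\omega\delta}2=\frac\omega{4n}\ge\frac\omega8\min\{1,\sqrt{(L-1)\varepsilon}\}.$$

**The case $L=1$.** Here $S$ is a product. After exchanging the endpoints if necessary, the start menu contains distinct agents $a,a'$. Let $t_a=t_{a'}=1/2$, with all other coordinates zero.

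Use three inputs with start laws $P_{t+\mathbf e_a/2}$, $P_{t-\mathbf e_a/2}$ and $P_t$, and with probabilities $\varepsilon/4$, $\varepsilon/4$ and $1-\varepsilon/2$. Give them a common end law. Since $0\le H\le1$, a constant rejector that is nearly optimal at the third input has $\Delta_\Phi\le\varepsilon$.

Avoiding $a$ loses at least $\omega/2$ at the first input, and choosing $a$ loses at least $\omega/2$ at the second. Thus $\Delta_S\ge\omega\varepsilon/8$. ∎

### A.6 Proof of Theorem 3

Put $n=\lfloor K/2\rfloor$ and $\kappa=n(K-n)/K$, so that $C_K=8\kappa$.

**Upper bound.** Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and set
$$\phi^i(w,z)=\frac{\|\Pi(w-z)\|_2^2}{2\kappa}.$$
This surrogate is normalized, because $\|\Pi z\|_2^2\le\kappa$ on $\{0,1\}^K$. Decode by maximizing $w^{\rm s}_j+w^{\rm e}_j$.

Let $y^i=w^i-\mathbb E[Z^i\mid X=x]$. The conditional excess loss at endpoint $i$ is $\varepsilon^i=\|\Pi y^i\|_2^2/(2\kappa)$. The conditional deferral excess is at most
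$$\sum_i\max_{j,k}(y^i_j-y^i_k)\le\sqrt2\sum_i\|\Pi y^i\|_2\le\sqrt{8\kappa(\varepsilon^{\rm s}+\varepsilon^{\rm e})}.$$
Jensen's inequality completes this direction.

**Lower bound.** Suppose a normalized surrogate satisfies the bound with constant $C>0$. For a law $P$ on $\{0,1\}^K$, let $m(P)$ be its mean and $\bar P$ the law of $\mathbf 1-Z$. Define
$$H^i(P)=\inf_w\mathbb E_P\phi^i(w,Z),\qquad G(P)=H^{\rm s}(P)+H^{\rm e}(\bar P),\qquad W(P)=G(P)+\frac8C\|m(P)\|_2^2 .$$
Normalization gives $0\le G\le1$.

*Claim.* If $m(P_1)-m(P_0)=\lambda(\mathbf e_j-\mathbf e_k)$ with $\lambda>0$ and $j\ne k$, then $W$ is concave along the segment $P_t=(1-t)P_0+tP_1$.

*Proof of the claim.* The functions $\psi_{\rm s}(t)=H^{\rm s}(P_t)$ and $\psi_{\rm e}(t)=H^{\rm e}(\bar P_t)$ are finite infima of nonnegative affine functions, in the sense that their values are finite. They are thus concave and continuous on $[0,1]$.

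Let *instance* $(t_1,t_2)$ be a single input with start law $P_{t_1}$ and end law $\bar P_{t_2}$. The agents' expected numbers of correct endpoints form the vector
$$\mathbf 1+(t_1-t_2)\lambda(\mathbf e_j-\mathbf e_k).$$

Fix $t\in(0,1)$ at which both functions have second-order Taylor expansions. Almost every $t$ qualifies. For small $\zeta>0$, choose reports with excess loss at most $\zeta^3$ at each endpoint of instance $(t+\zeta,t)$. There, every agent other than $j$ loses at least $\zeta\lambda$. The assumed bound implies that the decoder avoids $j$ with probability at most $\sqrt{2C\zeta^3}/(\zeta\lambda)$, which tends to zero.

The risk of the chosen report at endpoint $i$ is an affine function of the segment parameter. It lies above $\psi_i$, and it is within $\zeta^3$ of $\psi_i$ at a point tending to $t$. Since $t$ is interior, these affine functions are bounded as $\zeta\to0$, and each limit point supports $\psi_i$ at $t$. They therefore converge to the tangent at $t$.

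Use the same reports in instance $(t-\delta,t+\delta)$, where agent $j$ loses $4\lambda\delta$. Applying the assumed bound and letting $\zeta\to0$ gives
$$16\lambda^2\delta^2\le C\Big[-\tfrac12\big(\psi_{\rm s}''(t)+\psi_{\rm e}''(t)\big)\delta^2+o(\delta^2)\Big].$$
Thus $(\psi_{\rm s}+\psi_{\rm e})''\le-32\lambda^2/C$ almost everywhere. The singular part of the second derivative of a concave function is nonpositive, so $G(P_t)+16\lambda^2t^2/C$ is concave. This function differs from $W(P_t)$ by an affine function of $t$, which proves the claim.

*Pipage rounding.* We show that every $p\in[0,1]^K$ with coordinate sum $n$ is the mean of a law $P$ with $W(P)\ge8n/C$. We use induction on the number of fractional coordinates. If there are none, take the point mass at $p$.

Otherwise there are at least two, say $j$ and $k$. Move from $p$ in both directions along $\mathbf e_j-\mathbf e_k$ until a further coordinate becomes integral. This writes $p$ as a convex combination of two points with fewer fractional coordinates. Mix the laws given by the induction hypothesis with the same weights, and apply the claim.

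At $p=(n/K)\mathbf 1$, we obtain
$$\frac{8n}C\le W(P)\le1+\frac{8n^2}{CK}.$$
Hence $C\ge8n(K-n)/K=C_K$. ∎

### A.7 Proof of Proposition 2

**Upper bound.** Use reports $w\in\mathbb R^{\{0,1\}^K}$ and the loss $\phi^i(w,z)=\frac12\|w-\mathbf e_z\|_2^2$, which is normalized by $w_0=0$. If $P^i$ is the conditional law of $Z^i$, the conditional excess loss is $\varepsilon^i=\frac12\|w^i-P^i\|_2^2$.

Given $x$, the event that a deterministic agent $j$ is correct determines the label at that endpoint, and hence all of $Z^i$. Therefore
$$\Pr(Z^i_j=1\mid X=x)=\max_{z:z_j=1}P^i(z).$$
The estimate $\max_{z:z_j=1}w^i_z$ has error at most $\sqrt{2\varepsilon^i}$. Minimizing the resulting estimated cost over $S$ loses at most $2\sum_i\sqrt{2\varepsilon^i}\le4\sqrt{\varepsilon^{\rm s}+\varepsilon^{\rm e}}$. Jensen's inequality gives the bound.

**Lower bound.** Put $\omega'=1/2-\bar\beta$ and take a ladder of length two. At each endpoint, let its two agents answer distinct fixed positions, and let agent $j$ among them be correct with probability $\beta_j+\omega't_j\le1/2$. Put the remaining label mass on a third position, and let all other agents answer a fourth.

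These laws are affine in $t$. The two ladder agents have $\eta_j=1-\omega't_j$. Every other agent has $\eta_j\ge1$, which corresponds to a fixed coordinate $t_j\le0$. The argument for $L\ge2$ in Appendix A.5 applies to any ladder, and it uses only that the coordinates outside the ladder are at most zero. With length two and $\omega'$ in place of $\omega$, it gives $\Gamma^{\rm det}_S(\varepsilon)\ge\omega'\sqrt\varepsilon/8$. ∎
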